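\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assump}[thm]{Assumption}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\fg}{{\mathfrak g}}
\newcommand{\fh}{{\mathfrak h}}
\newcommand{\fw}{{\mathfrak w}}
\newcommand{\fa}{{\mathfrak a}}
\newcommand{\fk}{{\mathfrak k}}
\newcommand{\fl}{{\mathfrak l}}

\begin{document}
\title{Steering a linear stochastic system\\ to a final covariance without a filter}
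\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which Gaussian distributions a linear stochastic system can be driven to, in a prescribed time, when its input is a time-varying gain applied to the present value of a noise-free output $y=Cx$. The system is time-invariant, controllable and observable, and the noise enters through the input matrix $B$. For every such system with at least two independent outputs we obtain the set of reachable covariances in closed form, leaving undecided only targets on one hypersurface. If $CB\ne0$, as with a velocity sensor, the only constraint is the Kalman filtering bound, which holds for controllers with unlimited memory as well. If $CB=0$, as with position sensors, there is exactly one further constraint. It is a sharp lower bound on entropy, computed from one Riccati equation and one Lyapunov equation. Every reachable target is reached by a gain of least energy. With a single output, the filtering bound is the only constraint for all horizons and initial covariances if and only if $CB\neq0$ and the system has no zeros. Under rank conditions, the description of the reachable set extends to noise that enters through other channels.
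\end{abstract}

\section{Introduction}
In feedback cooling, a sensor reads a position or a velocity of a mechanical device, and a force proportional to the reading is applied to it. The device may have many modes, and the sensors see only a few combinations of them. Experiments of this kind motivated Chen, Georgiou and Pavon \cite{CGP1} to study the transfer of a linear stochastic system between two Gaussian distributions. They proved that under controllability every transfer is possible in any time, and they gave the gain of least energy in closed form. That gain multiplies the whole state, which the experiments do not measure.

The usual remedy is to estimate the state. For outputs corrupted by white noise, \cite{CGP3} shows that a target covariance must dominate the error covariance of the Kalman filter, and that strict domination suffices if the controller runs this filter. Recent work on covariance steering with partial observations likewise uses a filter or stored past data \cite{QO,MT}. Steering with distinct noise channels \cite{CGP2}, and steering of the transition matrix \cite{B07,AG,LZT}, have been treated for full state feedback. The earlier theory of covariance assignment \cite{HS} concerns the steady state. Time-varying output gains have been studied mainly for noise-free plants. Brockett described the Lie algebras that they generate in the single-input, single-output case \cite{B83} and asked when they can stabilize a plant \cite{B99}; see, e.g., \cite{MA,AAW}. Noise changes the question, since a large gain can amplify it and the plant keeps collecting it until the final time.

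This paper determines what can be reached with output gains alone. We consider time-invariant, controllable and observable systems with at least two independent noise-free outputs, where noise and control share their channels as in \cite{CGP1}. The answer depends on whether $CB$ vanishes, and it is complete except for targets on the boundary of the filtering bound (Theorem \ref{thm:main}).

If $CB\ne0$, every covariance strictly above the filtering bound is reachable, so that nothing is gained by giving the controller a memory. The plant does the filtering itself: the regression of its hidden coordinates on its visible ones acts as a filter gain. In particular, for a generic system with one actuator and two sensors, any positive definite covariance can be steered to any other, whatever the dimension of the state.

If $CB=0$, the feedback cannot change the rate at which phase volume contracts. Entropy taken from the hidden coordinates must then be stored in the visible ones, and the transfer produces more of it. We compute the least amount that must be stored in a given time and prove that there is no other obstruction. Known inequalities between entropy and information flow \cite{KQ,MN,HSa} are related in spirit. The one obtained here involves only the end-point data and is sufficient as well as necessary.

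The construction uses large gains, and we give no bound on their size. Its framework is the Lie saturation method of Jurdjevic and Kupka \cite{JK,J}, whose use for noise-free state feedback is sketched in \cite{AG}. Here the method has to keep account of the noise, and it has to work for any relative degree.

Section \ref{sec:form} formulates the problem and derives the necessary conditions. Section \ref{sec:lie} identifies transformations of the state that can be performed in vanishing time with vanishing noise. Section \ref{sec:main} uses them to prove sufficiency and the existence of an optimal gain. Section \ref{sec:mem} treats the case of one sensor and the question of how much memory is ever needed. Section \ref{sec:ex} gives two examples.

\section{Problem formulation and necessary conditions}\label{sec:form}
Consider
\begin{equation}\label{sys}
dx=Ax\,dt+Bu\,dt+G\,dw,\qquad y=Cx,
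\end{equation}
where $x\in\mR^n$, $y\in\mR^p$, $w$ is a standard Wiener process, and $x(0)$ is a zero-mean Gaussian vector with covariance $\Sigma_0>0$, independent of $w$. The model of \cite{CGP1} has $G=B$. Throughout, the matrices are constant, $(A,B)$ is controllable, $(A,C)$ is observable, $\rank C=p$ and $G\ne0$. A prime denotes transposition.

Under the memoryless law $u=K(t)y$, with $K$ square integrable, the state remains Gaussian with zero mean. Its covariance satisfies
\begin{equation}\label{lyap}
\dot\Sigma=(A+X)\Sigma+\Sigma(A+X)'+GG'
\end{equation}
with $X(t)=BK(t)C$. We call $\Sigma_T>0$ {\em reachable} if $\Sigma(T)=\Sigma_T$ for some such $K$.

\begin{problem}\label{prob}
Given $T>0$ and $\Sigma_0$, describe the reachable covariances. For each of them, decide whether the energy
\[
J(K)={\mathbb E}\int_0^Tu'u\,dt=\int_0^T\tr(KC\Sigma C'K')\,dt
\]
has a minimizer among the gains that reach it.
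\end{problem}

We first separate the coordinates that can be obtained by differentiating the output from those that cannot, as in singular filtering \cite{Sch}. Let $\cV^\perp$ be the smallest space of row vectors that contains the rows of $C$ and satisfies
\begin{equation}\label{Vperp}
c\in\cV^\perp,\ cG=0\quad\Longrightarrow\quad cA\in\cV^\perp .
\end{equation}
The subspace $\cV\subseteq\ker C$ that it annihilates satisfies $A\cV\subseteq\cV+\ran G$.

Split $w$ orthogonally into $(w_1,w_2)$, with $w_2$ ranging over $G^{-1}\cV$. Choose a complement of $\cV$ that contains the directions driven by $w_1$, and write $x=(\eta,z)$ with $\cV=\{\eta=0\}$. Then
\begin{equation}\label{blocks}
A=\begin{bmatrix}A_{11}&G_1H\\A_{21}&F\end{bmatrix},\quad
G=\begin{bmatrix}G_1&0\\0&G_2\end{bmatrix},\quad C=[C_1\ \,0],
\end{equation}
where $G_1$ has full column rank. We call $\eta$ {\em visible} and $z$ {\em hidden}. The block $G_1$ has at least one column. Otherwise $\cV$ would be a nonzero $A$-invariant subspace of $\ker C$. When $\cV=0$, all conditions on $z$ below are void.

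Every $\Sigma>0$ can be written uniquely as
\[
\Sigma=\begin{bmatrix}Y&YL'\\LY&P+LYL'\end{bmatrix},\qquad Y>0,\ P>0 .
\]
Thus $Y$ is the covariance of $\eta$, $L\eta$ is the regression of $z$ on $\eta$, and $P$ is the covariance of the residual. The blocks of $\Sigma_0$ and $\Sigma_T$ carry the subscripts $0$ and $T$. Note that $BKC\,\cV=0$.

\begin{lemma}\label{lem:red}
Let $\Sigma(t)>0$ solve \eqref{lyap} with $X(t)\cV=0$, and put $\Lambda=LG_1$. Then
\begin{align}
\dot P&=(F-\Lambda H)P+P(F-\Lambda H)'+\Lambda\Lambda'+G_2G_2',\label{P}\\
\tfrac{d}{dt}\log\det Y&=2\tr(A_{11})+2\tr(X)+2\tr(H\Lambda)\nonumber\\
&\quad+\tr(G_1'Y^{-1}G_1).\label{Y}
\end{align}
Conversely, every $C^1$ curve $\Sigma(t)>0$ that satisfies \eqref{P} solves \eqref{lyap} for some continuous $X$ with $X(t)\cV=0$.
\end{lemma}
\begin{IEEEproof}
Let $E=[-L\ \,I]$. Then $E\Sigma=[0\ \,P]$, $P=E\Sigma E'$ and $\dot E\Sigma E'=0$. Hence $\dot P=E\dot\Sigma E'$, which gives \eqref{P}. The upper left block of \eqref{lyap} gives \eqref{Y}.

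For the converse, the two nonzero blocks of $X$ enter the first block column of \eqref{lyap} through $X_{11}Y+YX_{11}'$ and $X_{21}Y+LYX_{11}'$. They can therefore be chosen, continuously in $t$, so that this column holds. The difference of the two sides of \eqref{lyap} then has the form $\diag(0,D)$. Multiplying by $E$ and $E'$ and using \eqref{P} gives $D=0$.
\end{IEEEproof}

Equation \eqref{P} governs the error covariance of a linear filter with gain $\Lambda$, for the signal $z$ observed through $Hz\,dt+dw_1$. The best such filter is the Kalman--Bucy filter, with
\begin{equation}\label{ric}
\dot P_*=FP_*+P_*F'+G_2G_2'-P_*H'HP_*,\quad P_*(0)=P_0 .
\end{equation}
Let $F_*=F-P_*H'H$, let $\Psi_*(t,s)$ be its transition matrix, and define $W$ by
\begin{equation}\label{W}
\dot W=-F_*'W-WF_*+H'H,\qquad W(0)=0 .
\end{equation}
Thus $W(T)=\int_0^TR'R\,dt$ with $R(t)=H\Psi_*(t,T)$. This matrix is positive definite. Indeed, if $R(t)z\equiv0$, then $(0,\Psi_*(t,T)z)$ is a trajectory of $\dot x=Ax$ with zero output.

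For $P\ge P_*(T)$, write $\Delta=P-P_*(T)$ and $W=W(T)$, and set
\begin{align}
\cE_T(P)&=2T\tr(A_{11})+2\int_0^T\tr(HP_*H')\,dt\nonumber\\
&\quad-2\log\det\big(I+(W^{1/2}\Delta W^{1/2})^{1/2}\big).\label{E}
\end{align}
By \eqref{Y}, a filter gain $\Lambda$ inflates the visible covariance at the rate $2\tr(H\Lambda)$. The next lemma minimizes this cost.

\begin{lemma}\label{lem:cost}
Let $\Lambda$ be continuous and let $P$ solve \eqref{P} with $P(0)=P_0$. Then $P(t)\ge P_*(t)$ for all $t$, and
\begin{equation}\label{cost}
2\int_0^T\big(\tr(A_{11})+\tr(H\Lambda)\big)dt\ \ge\ \cE_T(P(T)).
\end{equation}
For every $P_T\ge P_*(T)$ there is a smooth $\Lambda$ for which $P(T)=P_T$ and \eqref{cost} is an equality.
\end{lemma}
\begin{IEEEproof}
Put $D=\Lambda-P_*H'$, so that $F-\Lambda H=F_*-DH$. Subtracting \eqref{ric} from \eqref{P} shows that $P-P_*$ solves the Lyapunov equation with this drift, forcing $DD'$ and zero initial value. So $P\geq P_*$. Let $\Psi(T,t)$ be the transition matrix of $F_*-DH$, and let
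\[
\Theta(t)=\Psi(T,t)D(t),\qquad Z(t)=\Psi(T,t)\Psi_*(t,T).
\]
Then $\Delta=P(T)-P_*(T)=\int_0^T\Theta\Theta'dt$. Moreover, $\dot Z=\Theta R$ and $Z(T)=I$. By Liouville's formula,
\[
\exp\Big(-\!\int_0^T\!\tr(HD)\,dt\Big)=\det Z(0)=\det\Big(I-\!\int_0^T\!\Theta R\,dt\Big).
\]
The Cauchy--Schwarz inequality gives $\int\Theta R\,dt=\Delta^{1/2}UW^{1/2}$ with $\|U\|\le1$. Weyl's inequalities between eigenvalues and singular values \cite[Ch.~3]{HJ} give $|\det(I+M)|\le\prod_i(1+\sigma_i(M))$ for every square $M$. Therefore
\[
\det Z(0)=\det(I-UW^{1/2}\Delta^{1/2})\le\prod_i\big(1+\sigma_i(W^{1/2}\Delta^{1/2})\big),
\]
which is \eqref{cost}.

For the last claim take $\Delta=P_T-P_*(T)$ and
\[
\Gamma=W^{-1/2}(W^{1/2}\Delta W^{1/2})^{1/2}W^{-1/2},
\]
the familiar solution $\Gamma\ge0$ of $\Gamma W\Gamma=\Delta$. Define
\[
\Theta=-\Gamma R',\qquad Z(t)=I+\Gamma\int_t^TR'R\,ds .
\]
The eigenvalues of $Z(t)$ are at least $1$, so we may put $D=\Psi_*(t,T)Z^{-1}\Theta$. Differentiation shows that $Z(t)\Psi_*(T,t)$ is the transition matrix $\Psi(T,t)$ for this $D$. Finally, $\int\Theta\Theta'dt=\Delta$ and $\det Z(0)=\det(I+\Gamma W)$, which gives equality.
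\end{IEEEproof}

We have $\tr(BKC)=0$ for all $K$ exactly when $CB=0$, and the last term of \eqref{Y} is always positive. The two lemmas therefore yield the following necessary conditions.

\begin{prop}\label{prop:nec}
If $\Sigma_T$ is reachable, then $P_T\ge P_*(T)$. If also $CB=0$, then
\begin{equation}\label{law}
\log\det Y_T-\log\det Y_0>\cE_T(P_T).
\end{equation}
\end{prop}

\begin{remark}
The first condition also binds controllers with memory, by the argument of \cite{CGP3}. Suppose that $u$ is adapted to the output of the uncontrolled system. Given the path of the uncontrolled $\eta$, the state $x(T)$ has conditional covariance $\diag(0,P_*(T))$. Hence $\Sigma_T\ge\diag(0,P_*(T))$, which is equivalent to $P_T\ge P_*(T)$.
\end{remark}

\section{Transformations that take no time\\ and collect no noise}\label{sec:lie}
Sufficiency will be proved under the following hypothesis. Case (a) covers the model of \cite{CGP1}. Case (c) allows position sensing with random forces acting anywhere.

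\begin{assump}\label{ass}
One of the following holds:
\begin{itemize}
\item[(a)] $p\ge2$ and $\ran G\subseteq\ran B$;
\item[(b)] $\rank CB\ge2$;
\item[(c)] $CB=0$, $CG=0$ and $\rank CAB\ge2$.
\end{itemize}
\end{assump}

A feedback applied for a time $\tau$ acts on pairs $(t,\Sigma)$ by
\[
(t,\Sigma)\mapsto(t+\tau,\ \Phi\Sigma\Phi'+N).
\]
The triples $(\tau,\Phi,N)$ with $\Phi$ invertible and $N$ symmetric form a Lie group under composition. Its Lie algebra consists of triples $(\sigma,X,Q)$, which act as the vector fields $\dot t=\sigma$, $\dot\Sigma=X\Sigma+\Sigma X'+Q$. Constant gains give the fields $(1,A+BKC,GG')$. Let $\fl$ be the Lie algebra that these generate, and let $\cS$ be the closure of the semigroup generated by their forward flows. Define
\[
\fw=\{\xi\in\fl:\ \exp(t\xi)\in\cS\ \text{for all }t\ge0\}.
\]
We abbreviate $(0,X,0)$ to $X$, and put $\fg=\{X:\pm X\in\fw\}$.

By the Trotter product formula, $\fw$ is a closed convex cone. It is invariant under conjugation by the group $\mathcal G$ generated by $\exp\fg$, so $\fg$ is a Lie algebra. Letting the gain grow shows that $BKC\in\fg$ for all $K$. If $CB=0$, then $\det\Phi=e^{\tau\tr A}$ on $\cS$, and so every element of $\fg$ is traceless.

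For $g\in\mathcal G$ and $X\in\fg$ we have
\begin{equation}\label{conj}
\big(1,\ g^{-1}Ag+X,\ g^{-1}G(g^{-1}G)'\big)\in\fw .
\end{equation}
Rescaling \eqref{conj} gives the rule from which new elements of $\fg$ will come:

\smallskip\noindent
{\bf (S)} {\em Let $g_\lambda\in\mathcal G$ and $X_\lambda\in\fg$, with $g_\lambda^{-1}G$ bounded as $\lambda\to\infty$. If $\lambda^{-j}(g_\lambda^{-1}Ag_\lambda+X_\lambda)\to X$ for some $j>0$, then $X\in\fw$.}
\smallskip

Below, $b$ denotes a column and $c$ a row. For a space $\cB$ of columns and a space $\cC$ of rows, $\cB\otimes\cC$ is the span of the matrices $bc$. We use two elementary facts about a nonzero bilinear pairing $\langle c,b\rangle$ on $\cC\times\cB$.
\begin{itemize}
\item[(F1)] The matrices $bc$ with $\langle c,b\rangle=0$ span the kernel of the induced linear functional on $\cB\otimes\cC$.
\item[(F2)] Each pair with $\langle c,b\rangle=0$ is a limit of pairs with $\langle c,b\rangle>0$.
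\end{itemize}
The first is seen in bases that diagonalize the pairing. For the second, expand $\langle c+tc_0,b+sb_0\rangle$, where $\langle c_0,b_0\rangle=1$.

\begin{lemma}\label{lem:moves}
i) If $\cB\otimes\cC\subseteq\fg$ and $\cC\cB\ne0$, then $Abc\in\fg$ for all $b\in\cB$ and $c\in\cC$ with $cb=0$.

In the remaining statements assume that $cb=0$ and $cG=0$.

ii) If $bc\in\fg$, then $Abc-bcA\in\fg$.

iii) If $bc\in\fg$ and $cAb=1$, then $\fg$ contains all traceless matrices in $\spn\{b,Ab\}\otimes\spn\{c,cA\}$.

iv) If $-bc\in\fw$ and $cAb=1$, then $bc\in\fg$.
\end{lemma}
\begin{IEEEproof}
i) First let $cb=1$ and $\Pi=bc$. Take $g_\lambda=I-\Pi+\lambda\Pi$. Its inverse is bounded, and $\lambda^{-1}g_\lambda^{-1}Ag_\lambda\to(I-\Pi)A\Pi$. Since $\Pi A\Pi$ is a multiple of $\Pi$, rule (S) gives $Abc\in\fw$. This holds whenever $cb>0$, and by (F2) whenever $cb=0$. In the latter case we may replace $b$ by $-b$.

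ii) For $g_\lambda=I\pm\lambda bc$ we have $g_\lambda^{-1}G=G$ and
\[
g_\lambda^{-1}Ag_\lambda=A\pm\lambda(Abc-bcA)-\lambda^2(cAb)\,bc .
\]
Cancel the last term by $X_\lambda$ and apply (S).

iii) Put $e_1=Ab-(cA^2b)b$, $e_2=b$, $f_1=c$ and $f_2=cA$. Then $f_ie_j=\delta_{ij}$ and $e_2f_1\in\fg$. By ii), $D=e_1f_1-e_2f_2\in\fg$. For $g_\lambda=\exp(-D\log\lambda)$, the matrix $g_\lambda^{-1}G$ is bounded because $f_1G=0$, and $\lambda^{-2}g_\lambda^{-1}Ag_\lambda\to e_1f_2$. Thus $e_1f_2-e_2f_1\in\fw$. The flow of this matrix is periodic, so it lies in $\fg$, and then so does $e_1f_2$.

iv) Use the coordinates $q=f_1x$, $v=f_2x$, and the component $\zeta$ of $x$ in $\ker f_1\cap\ker f_2$ along $\spn\{e_1,e_2\}$. The field $(1,A-\lambda bc,GG')$ lies in $\fw$, and its drift has the form
\[
\dot q=v,\quad \dot v=(a_1-\lambda)q+a_2v+a_3\zeta,\quad \dot\zeta=a_4q+a_5\zeta .
\]
For large $\lambda$, the $(q,v)$ block $M$ has eigenvalues $a_2/2\pm i\omega$ with $\omega^2/\lambda\to1$, and
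\[
e^{tM}=e^{a_2t/2}\Big(I\cos\omega t+\big(M-\tfrac{a_2}{2}I\big)\frac{\sin\omega t}{\omega}\Big).
\]
Fix $s\in\mR$ and run the field for the time $\tau=2\pi/\omega-s/\omega^2$. Then $e^{\tau M}\to\left[\begin{smallmatrix}1&0\\s&1\end{smallmatrix}\right]$. The first row and the second column of $e^{tM}$ are bounded on $[0,\tau]$, uniformly in $\lambda$. Now $\zeta$ is driven only by $q$ and acts only on $v$, and the noise does not enter the equation for $q$. By variation of constants, the coupling with $\zeta$ changes the transition matrix by $O(\tau)$, and $N=O(\tau)$. Hence $(0,I+sbc,0)\in\cS$ for every real $s$.
\end{IEEEproof}

Part iii) needs an output of relative degree two. The next lemma shows that two sensors can always produce one.

\begin{lemma}\label{lem:deg}
Suppose that Assumption \ref{ass}(a) holds and $CB=0$. Then there is a row $c_0$ such that $c_0B=0$, $c_0AB\ne0$, and $bc_0\in\fg$ for all $b\in\ran B$.
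\end{lemma}
\begin{IEEEproof}
We first derive a formula for brackets and then apply it twice.

{\em The formula.} Let $d\in\{1,2\}$ and $\nu\ge d+2$. Let $\cB,\cC$ satisfy $\cC A^i\cB=0$ and $\cC A^iG=0$ for $0\le i\le\nu-2$. For $U,V\in\cB\otimes\cC$ and a polynomial $\varphi=\sum\varphi_{ij}\alpha^i\beta^j$, write
\[
\varphi\cdot U=\sum\varphi_{ij}A^iUA^j,\qquad U\star V=UA^{\nu-1}V .
\]
With $\delta=\alpha-\beta$ we have $[A,\varphi\cdot U]=(\delta\varphi)\cdot U$. Let $\fa_j$ be the span of all $\varphi\cdot U$ with $\deg\varphi\le j$, and let $\fa_j=0$ for $j<0$. Since $UA^iV$ lies in $\cB\otimes\cC$ and vanishes for $i<\nu-1$, we have $\fa_j\fa_l\subseteq\fa_{j+l-\nu+1}$.

Assume that $\fa_{d-1}\subseteq\fg$. Let $X\in\fg\cap\fa_j$ with $2j\le\nu+d-2$. Then $j\le\nu-2$. So $XG=0$, and each bracket with $X$ lowers the index of $\fa_l$ by at least one. In the finite expansion
\[
e^{-\lambda X}Ae^{\lambda X}=A+\lambda[A,X]+\tfrac12\lambda^2[[A,X],X]+\cdots,
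\]
the quadratic term lies in $\fa_{2j+2-\nu}$ and all later terms lie in $\fa_{d-1}$. Applying (S) with $\pm X$, we find
\begin{align}
[A,X]&\in\fg&&\text{if }2j<\nu+d-2,\label{D1}\\
[[A,X],X]&\in\fw&&\text{if }2j=\nu+d-2.\label{D2}
\end{align}
By \eqref{D1}, an element $\varphi\cdot U$ of $\fg$ stays in $\fg$ when $\varphi$ is multiplied by powers of $\delta$, as long as the degree does not exceed $(\nu+d-1)/2$. In particular $[A,\fa_{d-1}]\subseteq\fg$. Hence $\chi\cdot U\equiv\chi(1,1)UA^d$ modulo $\fg$ for every homogeneous $\chi$ of degree $d$.

Now let $\varphi,\psi$ be homogeneous, with degrees that add up to $\nu+d-1$, and write
\[
h(\zeta)=\varphi(1,\zeta)\psi(\zeta,1)=\sum h_i\zeta^i .
\]
In the product $(\varphi\cdot U)(\psi\cdot V)$, the terms in which the power of $A$ between $U$ and $V$ differs from $\nu-1$ vanish or lie in $\fa_{d-1}$. The others add up to $h_{\nu-1}(U\star V)A^d$ modulo $\fg$. Exchanging the two factors reverses the coefficients of $h$. Therefore
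\begin{equation}\label{br}
[\varphi\cdot U,\psi\cdot V]\equiv\big(h_{\nu-1}\,U\star V-h_d\,V\star U\big)A^d\pmod\fg .
\end{equation}

{\em First application.} Let $\cB=\ran B$, and let $\cC$ be the space of all rows $c$ such that $bc\in\fg$ for all $b\in\cB$. It contains the rows of $C$, and $\cC B=0$ because $\fg$ is traceless. Let $r$ be the least integer with $\cC A^{r-1}B\ne0$. We must show that $r=2$, so suppose that $r\ge3$. Take $d=1$ and $\nu=r$, and put
\[
\langle c,b\rangle=cA^{r-1}b,\qquad \fk=\{U\in\cB\otimes\cC:\ UA\in\fg\}.
\]
We claim that $bc\in\fk$ whenever $\langle c,b\rangle=0$. We also claim that $\fk=\cB\otimes\cC$ if the pairing has rank at least two. In that case fix $b_1,b_2,c_1,c_2$ with $\langle c_i,b_j\rangle=\delta_{ij}$.

Let $r=2a$. For $\varphi=\psi=\delta^a$ we get $h=\pm(1-\zeta)^r$ and $h_{r-1}=h_1\ne0$. So $U\star V-V\star U\in\fk$. Choose $\langle c_1,b_1\rangle=1$, $U=bc_1$ and $V=b_1c$ to obtain the first claim. For the second, take $U=b_1c_2\in\fk$ and $V=b_2c_1$. Since $AU\in\fg$, we may use $\varphi=\delta^{a-1}\alpha$ and $\psi=\delta^a$. Then $h=\pm(1-\zeta)^{r-1}$, and \eqref{br} gives $b_1c_1-(r-1)b_2c_2\in\fk$. As $r\ne2$, the second claim follows from (F1).

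Let $r=2a+1$. Apply \eqref{D2} to $X=\delta^a\cdot U$. In \eqref{br} we have $\varphi=\delta^{a+1}$, $\psi=\delta^a$ and $h=(-1)^a(1-\zeta)^r$. Hence
\[
(-1)^a(U\star U)A\in\fw\quad\text{for all }U\in\cB\otimes\cC .
\]
For $U=bc$ we have $U\star U=\langle c,b\rangle bc$, and the first claim follows from (F2). For $U=b_1c_2\pm b_2c_1$ we have $U\star U=\pm(b_1c_1+b_2c_2)$, and the second follows from (F1).

If $\fk=\cB\otimes\cC$, then $\cC A\subseteq\cC$, which contradicts controllability. So the pairing has rank one. Since $\dim\cC\ge2$, the space $\mathcal N=\{c\in\cC:cA^{r-1}B=0\}$ is nonzero, and $\mathcal NA\subseteq\cC$ by the first claim. By controllability, $\mathcal N$ is not $A$-invariant. Thus there is a row $c$ with
\[
c\in\cC,\quad cA\in\cC,\quad cA^{r-1}B=0,\quad cA^rB\ne0 .
\]

{\em Second application.} Take any $b\in\ran B$ with $cA^rb=1$. Use the spaces $\mR b$ and $\mR c$, with $d=2$, $\nu=r+1\geq4$ and $U=V=bc$, so that $U\star U=U$. We have $\fa_1\subseteq\fg$ by Lemma \ref{lem:moves} ii). We claim that $bcA^2\in\fg$.

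If $\nu=2a-1$, take $\varphi=\delta^{a-1}\alpha$ and $\psi=\delta^{a-1}\beta$. Then $h=\pm(1-\zeta)^{\nu-1}$, and
\[
h_{\nu-1}-h_2=\pm\Big(1-\tbinom{\nu-1}{2}\Big)\ne0
\]
because $\nu\ge5$. The claim follows from \eqref{br}.

If $\nu=2a$, apply \eqref{D2} to $X=\psi\cdot U$ with $\psi=\delta^{a-1}(\alpha+\theta\beta)$ and $\theta\in\mR$. Here $\varphi=\delta\psi$ and
\[
h=(-1)^{a-1}(1-\zeta)^{\nu-1}(1+\theta\zeta)(\zeta+\theta),\qquad h_{\nu-1}=-h_2 .
\]
Computing $h_2$, we obtain $(-1)^aq(\theta)\,bcA^2\in\fw$, where
\[
q(\theta)=\theta\Big(\tbinom{\nu-1}{2}+1\Big)-(\nu-1)(1+\theta^2).
\]
We have $q(0)<0$ and $q(1)=1+(\nu-1)(\nu-6)/2$. For $\nu\ge6$ both signs occur, and the claim follows. For $\nu=4$, the value $\theta=0$ gives $-bcA^2\in\fw$. The claim then follows from Lemma \ref{lem:moves} iv), applied to the row $cA^2$.

The vectors $b$ just considered span $\ran B$, so $cA^2\in\cC$. But $(cA^2)A^{r-2}B\ne0$, which contradicts the definition of $r$.
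\end{IEEEproof}

We come to the main technical result. Define
\[
\fh=\begin{cases}\{X:\ X\cV=0\}&\text{if }CB\ne0,\\
\{X:\ X\cV=0,\ \tr X=0\}&\text{if }CB=0.\end{cases}
\]

\begin{prop}\label{prop:lie}
Under Assumption \ref{ass}, $\fh\subseteq\fg$.
\end{prop}
\begin{IEEEproof}
Call a pair $(\cB,\cC)$ {\em admissible} if $\fg$ contains every traceless matrix in $\cB\otimes\cC$.

If $CB\ne0$, put $k=1$ and start from the pair formed by $\ran B$ and the row space of $C$. If $CB=0$, put $k=2$, and take $c_0$ from Lemma \ref{lem:deg} in case (a), or from the row space of $C$ with $c_0AB\neq0$ in case (c). In both cases $c_0G=0$ and $CG=0$. Choose $b_0\in\ran B$ with $c_0Ab_0=1$, and start from $(\spn\{b_0,Ab_0\},\spn\{c_0,c_0A\})$, which is admissible by Lemma \ref{lem:moves} iii).

Enlarge the starting pair to a maximal admissible pair $(\cB,\cC)$. The rank $\rho$ of the pairing $cb$ on it is at least $k$. Let $\fg^+=\fg+\cB\otimes\cC$. For $k=1$ we have $\fg^+=\fg$, since some $BKC$ has nonzero trace. For $k=2$, $\fg$ is traceless. In both cases the traceless elements of $\fg^+$ lie in $\fg$, and $\fg^+$ is stable under brackets with traceless elements of $\cB\otimes\cC$.

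{\em Step 1: if $vc\in\fg^+$, with $c\in\cC$ and $c\cB\ne0$, then $v\in\cB$.} Choose $b\in\cB$ with $cb=1$. For $c_1\in\cC$ with $c_1b=0$,
\[
[vc,bc_1]=vc_1-(c_1v)bc .
\]
These rows $c_1$ span $\cC$ together with $c$. So $v\,\cC\subseteq\fg^+$, and maximality gives $v\in\cB$.

Symmetrically, if $b\gamma\in\fg^+$ with $b\in\cB$ and $\cC b\ne0$, then $\gamma\in\cC$. For $k=2$, apply these facts to $bc_0$, with $b\in\ran B$, and to $b_0c$, with $c$ a row of $C$. Thus in all cases $\cB$ contains $\ran B$ and $\cC$ contains the rows of $C$.

{\em Step 2: if $c\in\cC$, $cG=0$, and the pairing of $\cC$ with $\cB\cap\ker c$ has rank at least $k$, then $cA\in\cC$.} For $k=1$, choose $b\in\cB\cap\ker c$ with $\cC b\ne0$. By Lemma \ref{lem:moves} i) and ii), $bcA\in\fg$, and Step 1 applies.

For $k=2$, let $b,b_1\in\cB$ and $c_1\in\cC$ satisfy $cb=c_1b_1=0$. The bracket of $Abc-bcA\in\fg$ with $b_1c_1$ gives
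\begin{equation}\label{split}
(cb_1)\,Abc_1+(c_1b)\,b_1cA\in\fg^+ .
\end{equation}
Choose $b,b_1\in\cB\cap\ker c$ that are independent as functionals on $\cC$. Then choose $c_1$ with $c_1b=1$ and $c_1b_1=0$. This gives $b_1cA\in\fg^+$, and Step 1 applies.

{\em Step 3: the rows of $C$ have rank at least two on $\cB$, and $\rho\ge k+1$.} Let $c\in\cC$ satisfy $c\cB=0$ and $cG=0$. By Step 2, $cA\in\cC$. Suppose that $cAb=1$ for some $b\in\cB$. Then Lemma \ref{lem:moves} iii) gives $(Ab)(cA)\in\fg^+$, and Step 1 gives $Ab\in\cB$. This contradicts $c\cB=0$. Hence $cA\cB=0$.

In case (a), it follows that $\{c\in\cC:c\cB=0\}$ is $A$-invariant. It annihilates $B$, so it is zero, and the $p$ rows of $C$ are independent on $\cB$. In case (c), it follows that every combination of the rows of $C$ that vanishes on $\cB$ also annihilates $AB$. In case (b) there is nothing to prove. This gives the first assertion. For $k=2$, the row $c_0A\in\cC$ does not vanish on $b_0$, whereas the rows of $C$ do. So $\rho\ge3$.

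{\em Step 4: conclusion.} Since $\rho\ge k+1$, Step 2 applies to every $c\in\cC$ with $cG=0$. By \eqref{Vperp}, $\cC\supseteq\cV^\perp$.

Let $b\in\cB$. By Step 3 there is a combination $c$ of the rows of $C$ with $cb=0$ and $c\cB\ne0$. For $k=1$, Lemma \ref{lem:moves} i) and Step 1 give $Ab\in\cB$. For $k=2$ we have $cG=0$. Since $\rho\ge3$, there is $c_1\in\cC$ with $c_1b=0$ that is independent of $c$ on $\cB$. Choose $b_1\in\cB$ with $cb_1=1$ and $c_1b_1=0$. Then \eqref{split} gives $Abc_1\in\fg^+$, and again $Ab\in\cB$.

Thus $\cB$ is $A$-invariant, and $\cB=\mR^n$ by controllability. Since $\mR^n\otimes\cV^\perp=\{X:X\cV=0\}$, the proof is complete.
\end{IEEEproof}

\section{Existence of steering gains\\ and of an optimal one}\label{sec:main}
The group $\mathcal H$ generated by $\exp\fh$ consists of the matrices $\left[\begin{smallmatrix}g_1&0\\g_2&I\end{smallmatrix}\right]$ with $\det g_1>0$ if $CB\ne0$, and with $\det g_1=1$ if $CB=0$. It acts on covariances by
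\[
(Y,L,P)\mapsto\big(g_1Yg_1',\ (L+g_2)g_1^{-1},\ P\big).
\]
Its orbits are therefore the level sets of $P$ in the first case, and of $(P,\det Y)$ in the second. These are exactly the quantities constrained by Proposition \ref{prop:nec}, and we can now solve Problem \ref{prob}.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, let $T>0$ and $\Sigma_0,\Sigma_T>0$, and suppose that $P_T-P_*(T)$ is nonsingular.
\begin{itemize}
\item[i)] If $CB\ne0$, then $\Sigma_T$ is reachable if and only if $P_T>P_*(T)$.
\item[ii)] If $CB=0$, then $\Sigma_T$ is reachable if and only if $P_T>P_*(T)$ and
\[
\log\det Y_T-\log\det Y_0>\cE_T(P_T),
\]
where $\cE_T$ is given by \eqref{ric}--\eqref{E}.
\end{itemize}
In both cases the gain can be taken piecewise constant. Moreover, if $G=B$, then for every reachable target the energy $J$ attains its minimum over the square integrable gains that reach it.
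\end{thm}
\begin{IEEEproof}
Necessity is Proposition \ref{prop:nec}. Let $\Omega$ be the set of pairs $(T,\Sigma_T)$, with $T>0$, that satisfy the stated inequalities. It is open in the manifold $\mathcal M$ of pairs $(t,\Sigma)$ with $\Sigma>0$. Let $\mathcal A\subset\mathcal M$ be the set attained from $(0,\Sigma_0)$ with piecewise constant gains.

{\em Approximate steering.} Fix a point of $\Omega$. Take $\Lambda$ from the last part of Lemma \ref{lem:cost}, let $P(t)$ be the corresponding solution of \eqref{P}, and put $L(t)=\Lambda(t)(G_1'G_1)^{-1}G_1'$.

If $CB\ne0$, let $Y(t)=Y_0$. If $CB=0$, put
\[
\kappa=\big(\log\det Y_T-\log\det Y_0-\cE_T(P_T)\big)/T>0 .
\]
In this case $C_1G_1=0$, so in a suitable basis $G_1=[I_m\ \,0]'$ with a nonempty zero block. Let $Y(t)=\diag(m\kappa^{-1}I_m,\ \gamma(t)I)$, so that $\tr(G_1'Y^{-1}G_1)=\kappa$. Choose the scalar $\gamma(t)>0$ so that $\det Y(0)=\det Y_0$ and \eqref{Y} holds with $\tr X=0$. Since \eqref{cost} is an equality, $\det Y(T)=\det Y_T$.

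By Lemma \ref{lem:red}, the curve $(Y,L,P)$ solves \eqref{lyap} with a continuous $X(t)\in\fh$. By Proposition \ref{prop:lie}, $(1,A+X(t),GG')\in\fw$. Approximating $X$ by step functions shows that the flow of this field over $[0,T]$ belongs to $\cS$. The end points of the curve lie in the $\mathcal H$-orbits of $\Sigma_0$ and $\Sigma_T$, and $(0,g,0)\in\cS$ for all $g\in\mathcal H$. Hence $\Omega$ is contained in the closure of $\mathcal A$.

{\em Exact steering.} We check that $\fl$ spans the tangent space of $\mathcal M$ at each point $(t,\Sigma)$. The fields in $\fh$ span the directions along the $\mathcal H$-orbit. The transverse coordinates are $t$, $P$ and, if $CB=0$, $\log\det Y$. They are invariant under $\mathcal H$. So their derivatives at $\Sigma$ along the field \eqref{conj}, with $X=0$ and $g\in\mathcal H$, equal their derivatives at $g\Sigma g'$ along $(1,A,GG')$. By Lemma \ref{lem:red}, these derivatives are
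\begin{gather*}
1,\qquad FP+PF'+G_2G_2'-PH'HP+DD',\\
2\tr(A_{11})+2\tr(H\Lambda)+\kappa,
\end{gather*}
where $D=\Lambda-PH'$ and $\kappa=\tr(G_1'Y^{-1}G_1)$ are evaluated at $g\Sigma g'$. As $g$ varies, $\Lambda$ is arbitrary, and if $CB=0$ then $\kappa$ independently takes all positive values. The matrices $DD'$ include zero and span the symmetric matrices. So these vectors span all transverse directions.

Krener's theorem \cite{K} states that, for a family of smooth vector fields whose Lie algebra has full rank, the set attainable from a point has interior points in every neighborhood of that point. Apply it to the reversed fields at a point of $\Omega$. It gives a nonempty open subset of $\Omega$ from which that point can be attained. This subset meets $\mathcal A$, because $\mathcal A$ is dense in $\Omega$. Hence $\Omega\subseteq\mathcal A$.

{\em Least energy.} Let $G=B$ and $j=\tr(KC\Sigma C'K')$. Expanding the squared Frobenius norms of $KC\Sigma^{1/2}-B'\Sigma^{1/2}$ and $KC\Sigma^{1/2}+B'\Sigma^{-1/2}$ gives
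\[
\tfrac{d}{dt}\tr\Sigma\le a(1+\tr\Sigma)+j,\qquad
\tfrac{d}{dt}\log\det\Sigma\ge2\tr A-j,
\]
where $a$ depends only on $A$ and $B$. Along a minimizing sequence $K_i$, the covariances $\Sigma_i(t)$ therefore stay in a compact set of positive definite matrices. Since $C$ has full row rank, the $K_i$ are bounded in $L^2$, and then the $\Sigma_i$ are equicontinuous. Along a subsequence, $K_i\to K$ weakly and $\Sigma_i\to\Sigma$ uniformly. The limit solves \eqref{lyap} with the same boundary values. Since $K_iC\Sigma_i^{1/2}\to KC\Sigma^{1/2}$ weakly, $J(K)\le\liminf J(K_i)$.
\end{IEEEproof}

\begin{remark}\label{rem:use}
The proof uses Assumption \ref{ass} only through the inclusion $\fh\subseteq\fg$ and, when $CB=0$, the identity $CG=0$.
\end{remark}

\begin{remark}
The entropy of $\eta$ is $\frac12\log\det Y$ plus a constant. The quantity $\frac12\int_0^T\tr(HP_*H')dt$ is the information supplied to the Kalman--Bucy filter \cite{MN}. So when $CB=0$, cooling the hidden coordinates down to the filtering bound raises the visible entropy, beyond the natural change $T\tr A_{11}$, by {\em twice} that information. The last term of \eqref{E} is the exact saving that comes from stopping short of the bound.
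\end{remark}

\section{One sensor, and one state of memory}\label{sec:mem}
For the model of \cite{CGP1}, with any number of outputs, we can say exactly when memory is unnecessary. A system with one output has {\em no zeros} if $\left[\begin{smallmatrix}A-sI&B\\C&0\end{smallmatrix}\right]$ has full row rank for every complex $s$.

\begin{thm}\label{thm:class}
Let $G=B$. The following are equivalent.
\begin{itemize}
\item[i)] For all $T>0$ and $\Sigma_0>0$, every $\Sigma_T>0$ with $P_T>P_*(T)$ is reachable.
\item[ii)] $CB\ne0$, and either $p\ge2$, or $p=1$ and the system has no zeros.
\end{itemize}
\end{thm}
\begin{IEEEproof}
If $CB=0$, then \eqref{law} fails for small $Y_T$. If $CB\ne0$ and $p\ge2$, Theorem \ref{thm:main} applies.

Let $p=1$ and $CB\ne0$. Then $\cV=\ker C$, and we may normalize \eqref{blocks} so that $B=G=\diag(1,G_2)$. By the Hautus test, the system has no zeros exactly when $(F,G_2)$ is controllable.

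Suppose that it is. The space $\cB=\{b:bC\in\fg\}$ contains the $\eta$-axis and $\ran G_2$. By Lemma \ref{lem:moves} i), $A(\cB\cap\cV)\subseteq\cB$, so $\cB\cap\cV$ is $F$-invariant. Hence $\cB=\mR^n$ and $\fh\subseteq\fg$. Statement i) follows from Remark \ref{rem:use}.

Suppose now that the controllable subspace $\mathcal R$ of $(F,G_2)$ is proper. The vector $a=A_{21}$ is not in $\mathcal R$, since otherwise $\mR\oplus\mathcal R$ would be an $A$-invariant subspace containing $\ran B$. Choose a row $\ell$ with $\ell\mathcal R=0$ and $\ell a=1$. Take $T$ so small that $\ell e^{-Fs}a>0$ on $[0,T]$. Let
\[
(Y_0,L_0,P_0)=(1,a,TI),\quad (Y_T,L_T,P_T)=(1,0,P_*(T)+TI).
\]
Then $P_T=O(T)$ as $T\to0$.

Assume that some gain reaches this target. The closed-loop matrix has the form $\left[\begin{smallmatrix}k(t)&H\\a+G_2k_2(t)&F\end{smallmatrix}\right]$. Let $[\theta(t)\ \,Z(t)]$ be the lower block row of its transition matrix from $t$ to $T$. Then $\theta(T)=0$, $Z(T)=I$, and
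\[
\dot\theta=-k\theta-Z(a+G_2k_2),\qquad \dot Z=-\theta H-ZF .
\]
The contributions of $\eta(0)$ and $w_1$ to the covariance of $z(T)$ give
\begin{equation}\label{small}
|\theta(0)+Z(0)a|^2+\int_0^T|\theta|^2dt\le\tr P_T=O(T).
\end{equation}
It follows that $Z(t)=I+O(T)$, with constants independent of the gain. The vector $v=Z^{-1}\theta$ satisfies
\[
\dot v=Fv+(Hv-k)v-a-G_2k_2,\qquad v(T)=0 .
\]
Since $\ell e^{-Fs}G_2=0$,
\[
\ell v(0)=\int_0^T\ell e^{-Fs}a\,\exp\Big(\int_0^s(k-Hv)\,dt\Big)ds\ge0 .
\]
Thus $\ell Z(0)^{-1}(\theta(0)+Z(0)a)\ge1$. For small $T$ this contradicts \eqref{small}.
\end{IEEEproof}

The unrestricted steering property of \cite{CGP1} is a special case.

\begin{cor}
Let $G=B$. Memoryless output feedback can steer every $\Sigma_0>0$ to every $\Sigma_T>0$ in every time $T>0$ if and only if $CB\ne0$ and $\cV=0$.
\end{cor}
\begin{IEEEproof}
Necessity follows from Proposition \ref{prop:nec} and $P_*(T)>0$. Sufficiency follows from Theorem \ref{thm:class}, since $p=1$ forces $n=1$ here.
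\end{IEEEproof}

For a single input, $\cV=0$ means that the entries of $C\operatorname{adj}(sI-A)B$ have no common root. Indeed, on these numerators the rule \eqref{Vperp} is multiplication by $s$ within degree $n-1$, and Euclid's algorithm applies. With two sensors this condition holds generically, as does $CB\neq0$.

When memory is needed, very little of it suffices. In the next statement the controller state $\mu$ starts from a standard Gaussian vector, independent of everything else.

\begin{cor}
i) Let $G=B$. For every $p\ge1$, each $\Sigma_T>0$ with $P_T>P_*(T)$ is reached by a linear time-varying controller with one scalar state.

ii) Let $G$ be arbitrary, and let the measurement be $dy=Cx\,dt+dv$, where $p\ge2$ and $v$ is an independent standard Wiener process. Every $\Sigma_T$ that strictly exceeds the Kalman error covariance at time $T$ is reached by a controller of order $p$, of the form
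\[
d\mu=K_1(t)\mu\,dt+dy,\qquad u=K_2(t)\mu .
\]
\end{cor}
\begin{IEEEproof}
i) Append $\dot\mu=u_2$ to the plant and $\mu$ to the output. The enlarged system is controllable and observable, satisfies Assumption \ref{ass}(a), and has $CB\ne0$. Its hidden coordinates and its matrix $P_*$ are unchanged. Apply Theorem \ref{thm:main} to the target $\diag(\Sigma_T,1)$.

ii) Append $d\mu=u_2dt+dy$ and take $\mu$ as the output. The enlarged system is controllable and observable and satisfies Assumption \ref{ass}(b). It has the form \eqref{blocks} with $\eta=\mu$, $z=x$, $F=A$, $H=C$, $G_1=I$ and $G_2=G$. So \eqref{ric} is the usual Kalman--Bucy equation. Apply Theorem \ref{thm:main} to the target $\diag(I,\Sigma_T)$.
\end{IEEEproof}

Part ii) recovers the feasibility theorem of \cite{CGP3}, for $p\geq2$, with a controller of order $p$ in place of the filter of order $n$.

\section{Illustrative examples}\label{sec:ex}
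\subsection{Inertial particles under position feedback}
Let $dq=v\,dt$, $dv=u\,dt+dw$ and $y=q$, in any number of space dimensions. Here $CB=0$, $\cV=0$ and $\tr A=0$. In dimension two or more, Theorem \ref{thm:main} applies. In dimension one, Lemma \ref{lem:moves} iii) gives $\fh\subseteq\fg$ directly, and Remark \ref{rem:use} applies. So for every $T>0$, a target is reachable if and only if
\[
\det\Sigma_T>\det\Sigma_0 .
\]
A time-varying spring can give the cloud of particles any shape in phase space, but it must enlarge its volume. The transfer from $I$ to $\frac14I$, performed in \cite{CGP1} by state feedback, is impossible with position feedback. It becomes possible once the controller has one scalar state.

\subsection{Cooling a hidden coordinate}
Let a particle in the plane be coupled to an unmeasured scalar $z$:
\[
dq=v\,dt,\quad dv=\big(u+\left[\begin{smallmatrix}1\\0\end{smallmatrix}\right]z\big)dt+dw,\quad dz=q_1dt,\quad y=q .
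\]
Then $\eta=(q,v)$, $F=0$, $H'H=1$ and $\tr A_{11}=0$, and there is no block $G_2$. For $\Sigma_0=I$ we find $P_*(t)=1/(1+t)$ and $W(T)=T(1+T)$. By Theorem \ref{thm:main}, a target with $P_T>1/(1+T)$ is reachable if and only if
\[
\det Y_T>\left(\frac{1+T}{1+\sqrt{T\big((1+T)P_T-1\big)}}\right)^{2}.
\]
Phase volume alone would require only $\det Y_T>1/P_T$. The two thresholds agree at $P_T=1$, where no cooling takes place. As $P_T$ approaches the filtering bound, the true threshold tends to $(1+T)^2$, whereas the volume bound tends to $1+T$.

\section{Concluding remarks}
For a controllable and observable time-invariant system with two or more noise-free sensors, and with noise in the control channels, memoryless feedback is limited by the filtering bound and, when $CB=0$, by one entropy inequality. Off the boundary of the filtering bound there is no other limit.

Three questions are left open. We have not decided which targets with $P_T-P_*(T)$ positive semidefinite and singular are reachable. For a single sensor we have determined when the filtering bound is the only constraint, but not the reachable set in general. Finally, the gain of least energy is shown to exist, but we have no formula for it comparable to that of \cite{CGP1}, and no estimate of its cost near the boundary of the reachable set.

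\end{document}
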